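\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\Gap}{Gap}

\title{Finite-Time Payoff-Based Learning of Exact Nash Equilibria\\ in Stochastic Games with Long-Run Average Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
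Zhang and Mu studied payoff-based learning in uniformly mixing stochastic games with long-run average payoffs. Their theorem gives asymptotic convergence to a Nash equilibrium when one equilibrium is globally variationally stable and all equilibria are globally neutrally stable. We obtain a stronger conclusion from weaker hypotheses, with a different algorithm that uses the same information. Neutral stability is dropped, variational stability is required only at deterministic profiles that are not equilibria, and the chains need only be unichain. With probability one, the players' base policies become constant after finitely many stages and form an exact Nash equilibrium. The expected number of stages is polynomial in the numbers of players, states and individual actions, in a mixing constant, and in the inverse of the stability margin. The policies actually played converge at rate $t^{-1+\theta}$, where $\theta>0$ can be made arbitrarily small at the cost of a polynomial of degree $O(1/\theta)$. We show that degree $\Omega(1/\theta)$ is necessary. The proof rests on a skew-symmetry of the policy gradient, from which we construct an explicit Lyapunov density.
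\end{abstract}

\section{Introduction}

Stochastic games, introduced by Shapley \cite{Shapley}, describe players whose actions determine both their current rewards and the next state of a shared environment. When the interaction never restarts, the natural objective is the long-run average reward. A learner must then infer the lasting effect of her actions from a single trajectory, while the other players are learning too. We consider payoff-based learning, in which each player sees only the states, her own actions and her own rewards.

Fast learning requires structure. Even with one state, uncoupled players may need a number of stages exponential in the number of players to reach a pure equilibrium \cite{HM}. A widely used structural condition is variational stability \cite{MZ}. Building on bandit methods for concave games \cite{BLM}, Zhang and Mu \cite{ZM} brought it to stochastic games with average payoffs. Their main result, Theorem 5.1 of \cite{ZM}, states almost sure convergence to a Nash equilibrium under three hypotheses on the game: every induced chain contracts in one step, some equilibrium is globally variationally stable, and every equilibrium is globally neutrally stable. It gives no rate, and they leave non-asymptotic guarantees as an open problem.

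Three other lines of work are close to this problem. For games with independent chains, Etesami \cite{Et22,Et26} works with occupancy measures. The fully online method of \cite{Et26} converges under global variational stability, but asymptotically and to an approximate equilibrium. Giannou et al.\ \cite{GLMV} prove finite-time convergence of policy gradient to a strict equilibrium of an episodic game, with high probability and from a nearby initial policy. Arslan and Y\"uksel \cite{AY} obtain convergence to deterministic equilibria in weakly acyclic discounted games, with parameters tuned to the game. Their argument and its finite-sample version \cite{GMBB} use the probability of following a whole improvement path, which can be exponentially small in the length of the path.

Our contributions are the following.
\begin{enumerate}
\item We show that the policy gradient, weighted by the square of a determinant, is skew-symmetric between neighboring deterministic profiles (Theorem \ref{thm:skew}). As a consequence, every game covered by \cite{ZM} has a deterministic equilibrium.
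\item We introduce a gradient-driven process on deterministic profiles. Under a finite system of linear inequalities, which we call vertex stability, it is absorbed at an equilibrium in polynomially many steps (Theorem \ref{thm:absorb}). One globally variationally stable equilibrium implies vertex stability. The condition also holds in some games with no neutrally stable profile.
\item We implement this process from payoffs alone in every unichain game. From any initial policies it settles on an exact equilibrium almost surely, with explicit bounds on the settling time (Theorem \ref{thm:main}). The bounds depend on the sum of the numbers of actions, not on their product. The algorithm needs no knowledge of the mixing constant, the margin or the number of players.
\item We show that the resulting trade-off between the settling time and the rate of convergence of play is optimal up to a constant factor in the exponent (Theorem \ref{thm:lower}).
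\end{enumerate}
To our knowledge, this is the first global bound of this kind for variationally stable stochastic games. The proofs use no result of \cite{ZM}.

Section 2 describes the model, and Section 3 establishes the properties of the gradient. Section 4 presents the algorithm. Section 5 states the convergence theorem and the lower bound, and Section 6 discusses their limits. The proofs are in the appendices.

\section{Problem Setup and Preliminaries}

A stochastic game has players $N=\{1,\dots,n\}$, a finite state set $S$, finite action sets $A_i$, rewards $r_i(s,a)$ and transition probabilities $\Prob[s'|s,a]$. We normalize the rewards to lie in $[0,1]$. At stage $t=1,2,\dots$ player $i$ observes $s^t$, chooses $a_i^t$ and observes $r_i^t=r_i(s^t,a^t)$. She receives no other information.

Let $\Pi=\prod_i\Delta(A_i)^S$ be the set of stationary profiles, and let $\Sigma\subset\Pi$ be the set of deterministic ones. A profile $\pi$ induces a transition matrix $P_\pi$ and expected reward vectors $R_i^\pi\in[0,1]^S$. We call a pair $k=(i,s)$ a \emph{site}. We write $\pi_{k,b}=\pi_i(b|s)$, and $\sigma_k$ for the action that $\sigma\in\Sigma$ prescribes at $k$. Thus $\Pi\subset[0,1]^d$, where
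\[
d=|S|\sum_{i\in N}|A_i| .
\]

\begin{assumption}[Unichain]\label{ass}
For every $\sigma\in\Sigma$, the chain $P_\sigma$ has exactly one recurrent class.
\end{assumption}

This assumption is in force throughout. It allows periodic chains, and transient states that depend on the policy. It extends to all $\pi\in\Pi$, because two disjoint closed sets of $P_\pi$ would also be closed for any deterministic profile in the support of $\pi$. Hence $P_\pi$ has a unique stationary distribution $p_\pi$, and the long-run average payoff is $V_i(\pi)=p_\pi R_i^\pi$ from every initial state.

Write $\spn(h)=\max h-\min h$. The \emph{mixing constant} $\kappa$ is the least number $\kappa\ge1$ such that
\begin{equation}\label{eq:kappa}
\spn(h)\le\kappa\,\spn(h-P_\pi h)\qquad\text{for all }\pi\in\Pi,\ h\in\R^S .
\end{equation}
It is finite, since $I-P_\pi$ is invertible on $\R^S$ modulo constants and $\Pi$ is compact. Consequently, for every $f\in\R^S$, the Poisson equation $h-P_\pi h=f-(p_\pi f)\one$ has a solution, and $\spn(h)\le\kappa\spn(f)$.

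The mixing hypothesis of \cite{ZM} is $\|(w-w')P_\pi\|_1\le e^{-1/\tau}\|w-w'\|_1$ for all distributions $w,w'$. It gives $\spn(P_\pi h)\le e^{-1/\tau}\spn(h)$. It therefore implies Assumption \ref{ass}, with $\kappa\le(1-e^{-1/\tau})^{-1}\le1+\tau$.

\begin{definition}[Nash equilibrium]
Let $\Gap(\pi)=\max_i\max_{\pi_i'}[V_i(\pi_i',\pi_{-i})-V_i(\pi)]$, where $\pi_i'$ ranges over stationary policies. A profile is a Nash equilibrium if $\Gap(\pi)=0$. We write $\Sigma^*$ for the set of deterministic Nash equilibria.
\end{definition}

\section{Properties of Individual Payoff Functions}\label{sec:prop}

Let $h_i^\pi$ solve the Poisson equation for $f=R_i^\pi$. Define
\begin{align*}
Q_i^\pi(s,b)&=\E_{a_{-i}\sim\pi_{-i}(\cdot|s)}\Big[r_i(s,b,a_{-i})+\sum_{s'}\Prob[s'|s,b,a_{-i}]\,h_i^\pi(s')\Big],\\
\adv_i^\pi(s,b)&=Q_i^\pi(s,b)-\sum_{b'}\pi_i(b'|s)Q_i^\pi(s,b'),\\
u_{k,b}(\pi)&=p_\pi(s)\adv_i^\pi(s,b)\qquad\text{for }k=(i,s).
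\end{align*}
Let $v(\pi)=(\nabla_iV_i(\pi))_{i\in N}$ be the vector of individual payoff gradients. The first lemma is the policy gradient theorem \cite{Sutton}, and says that $u$ is a centered version of $v$. The second is a standard perturbation bound in the manner of \cite{Schw}.

\begin{lemma}\label{lem:pg}
For all $\pi,\pi'\in\Pi$ we have $\langle v(\pi),\pi'-\pi\rangle=\langle u(\pi),\pi'\rangle$. Moreover $|Q_i^\pi(s,b)-Q_i^\pi(s,b')|\le2\kappa$ and $\|u(\pi)\|_\infty\le2\kappa$. If $\sigma\in\Sigma$, then $u_{k,\sigma_k}(\sigma)=0$ for every $k$. If $\sigma\in\Sigma^*$, then $u(\sigma)\le0$.
\end{lemma}

\begin{lemma}\label{lem:pert}
Suppose that at every state the joint action distributions of $\pi$ and $\pi'$ are within total variation distance $\zeta$. Then for all $i$ and $s$,
\[
|V_i(\pi')-V_i(\pi)|\le2\kappa\zeta,\qquad |p_{\pi'}(s)-p_\pi(s)|\le\kappa\zeta,\qquad \spn(h_i^{\pi'}-h_i^\pi)\le4\kappa^2\zeta .
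\]
\end{lemma}

With one state, the gradient toward another action is the negative of the gradient back. With several states this fails, because $V_i$ is not linear in $\pi_i$. A single weight, common to all players and states, restores the symmetry. Let $\nu$ be the uniform distribution on $S$, viewed as a row vector, and put
\[
D(\sigma)=\det(I-P_\sigma+\one\nu).
\]

\begin{theorem}[Skew-symmetry]\label{thm:skew}
We have $D(\sigma)\ne0$ for all $\sigma\in\Sigma$. If $\sigma,\sigma'\in\Sigma$ differ only at the site $k$, then
\begin{equation}\label{eq:skew}
D(\sigma)^2\,u_{k,\sigma'_k}(\sigma)=-D(\sigma')^2\,u_{k,\sigma_k}(\sigma').
\end{equation}
If they prescribe different joint actions in at most $j$ states, then $|D(\sigma')/D(\sigma)|\le(2\kappa)^j$.
\end{theorem}

The weight $D$ appears only in the analysis. The players never estimate it.

\section{The Learning Framework}\label{sec:frame}

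We first describe the update rule with exact gradients. We then give a payoff-based estimator and combine the two.

\subsection{A score-weighted switching process}

Let $\varphi(y)=e^y/(1+e^y)$, and write $z^\pm=\max\{\pm z,0\}$. The \emph{reference process} with step size $\eta\le1/(2d\kappa)$ is the following Markov chain $(\bar\sigma^m,\bar Y^m)$ on $\Sigma\times\R^d$. It starts from a given $\bar\sigma^0$, with $\bar Y^0$ uniform on $[0,1]^d$. At each step the scores accumulate the gradient:
\begin{equation}\label{eq:score}
\bar Y^{m+1}=\bar Y^m+\eta\,u(\bar\sigma^m).
\end{equation}
Then each site $k$, independently, switches to $b\ne\bar\sigma^m_k$ with probability
\begin{equation}\label{eq:switch}
\eta\,\varphi(\bar Y^{m+1}_{k,b})\,u_{k,b}(\bar\sigma^m)^+ ,
\end{equation}
and otherwise keeps its action. By Lemma \ref{lem:pg}, the profile never changes once it is in $\Sigma^*$.

The update \eqref{eq:score} is that of dual averaging \cite{MZ}. Switching in proportion to the current gain is the rule of Smith \cite{Smith}, and switching according to accumulated gains goes back to Hart and Mas-Colell \cite{HMC}. Our analysis depends on the product of the two factors in \eqref{eq:switch}.

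\subsection{Gradient estimation along one trajectory}

Fix an integer $q\ge4$. For an integer $H\ge2$ put
\[
\varepsilon=H^{-3},\qquad\delta=H^{-q},\qquad L=H^{q+10}.
\]
Given $\sigma\in\Sigma$, each player uses the policy
\begin{equation}\label{eq:played}
\hat\pi_i(b|s)=(1-\delta)\one\{b=\sigma_{(i,s)}\}+\delta/|A_i|
\end{equation}
for a \emph{period} of $L+H$ stages, which we number from $1$. Let $c_l=\Prob(X\ge l)$, where $X$ is binomial with parameters $H$ and $1/2$. For $k=(i,s)$, player $i$ computes
\begin{equation}\label{eq:est}
U_i^j=\sum_{l=0}^Hc_l\,r_i^{j+l},\qquad
\hat w_{k,b}=\frac1L\sum_{j=1}^L\frac{\one\{s^j=s,\ a_i^j=b\}}{\hat\pi_i(b|s)}\,U_i^j,\qquad
\hat u_{k,b}=\hat w_{k,b}-\hat w_{k,\sigma_k}.
\end{equation}
This is a likelihood-ratio estimator of the type in \cite{BB}. The binomial weights make its truncation bias exponentially small even for periodic chains. We call a period \emph{accurate} if $\|\hat u-u(\sigma)\|_\infty\le\varepsilon$.

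\begin{lemma}\label{lem:est}
There is an absolute constant $C_1$ with the following property. If $H\ge C_1(d\kappa)^4$, then, conditionally on any history before a period, that period is accurate with probability at least $1-H^{-2}e^{-\sqrt H}$.
\end{lemma}

\subsection{A distributed learning algorithm}

Algorithm \ref{alg} runs the switching process with estimated gradients, in epochs of increasing precision. As in \cite{AY}, a player holds a deterministic \emph{base policy} during each period, experiments around it, and ignores estimated gains below a tolerance. Base policies carry over from one epoch to the next, and the state of the game is never reset.

\begin{algorithm}[H]
\caption{Score-weighted switching for player $i$}\label{alg}
\begin{algorithmic}
\REQUIRE an integer $q\ge4$, common to all players
\STATE choose any deterministic base policy $(\sigma_{(i,s)})_{s\in S}$
\FOR{epoch $H=2,3,\dots$}
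\STATE draw the scores $Y_{k,b}$, for $k\in\{i\}\times S$ and $b\in A_i$, independently and uniformly from $[0,1]$
\FOR{period $1,\dots,H^2$}
\STATE play \eqref{eq:played} for $L+H$ stages and compute $\hat u_{k,b}$ by \eqref{eq:est}
\STATE set $Y_{k,b}\leftarrow Y_{k,b}+\hat u_{k,b}/H$
\STATE independently at each own site $k$, set $\sigma_k\leftarrow b$ with probability $\varphi(Y_{k,b})(\hat u_{k,b}-\varepsilon)^+/H$, and otherwise keep $\sigma_k$ (also keep it if these numbers sum to more than $1$)
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis and Results}\label{sec:conv}

In the terminology of \cite{ZM}, a profile $\pi^*$ is \emph{globally neutrally stable} if $\langle v(\pi),\pi^*-\pi\rangle\ge0$ for all $\pi\in\Pi$. It is \emph{globally variationally stable} if, in addition, equality holds only at Nash equilibria. We need less.

\begin{definition}[Vertex stability]
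The game is vertex stable with margin $g\in(0,1]$ if there is $\lambda\in[0,1]^d$ such that
\[
\langle\lambda,u(\sigma)\rangle\ge g\qquad\text{for all }\sigma\in\Sigma\setminus\Sigma^*.
\]
\end{definition}

Nothing is required at mixed profiles or at equilibria, and $\lambda$ need not be a policy profile. If $\pi^*$ is globally variationally stable, then Lemma \ref{lem:pg} and the finiteness of $\Sigma$ show that $\lambda=\pi^*$ works, with
\begin{equation}\label{eq:margin}
g=\min\Big\{1,\ \min_{\sigma\in\Sigma\setminus\Sigma^*}\langle v(\sigma),\pi^*-\sigma\rangle\Big\}>0 .
\end{equation}

\begin{example}
Take one state and actions $\{0,1\}$, and let $x_i$ be the probability of action $1$.
\begin{enumerate}
\item Let $r_i=\frac12-a_i(g+(Ja)_i)$, where $0<g\le\frac14$ and $J$ is skew-symmetric with absolute row sums at most $\frac14$. Then $\langle v(x),0-x\rangle=g\sum_ix_i$. The game has margin $g$ for any number of players.
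\item Let $r_1=r_2=1-a_1a_2$. Then $\langle v(x),0-x\rangle=2x_1x_2$, so $(0,0)$ is globally variationally stable. The equilibrium $(1,0)$ violates neutral stability at $x=(0,1)$, so the theorem of \cite{ZM} does not apply.
\item Let $r_1=r_2=\one\{a_1=a_2\}$. The game is vertex stable with $\lambda=\one$ and $g=1$. It has no neutrally stable profile, since such a profile would have to equal both strict equilibria.
\end{enumerate}
\end{example}

Let $\sigma^t$ be the base profile at stage $t$, and let $\hat\pi^t$ be the profile actually played. The \emph{settling time} $T$ is the first stage from which $\sigma^t$ is constant and belongs to $\Sigma^*$, with $T=\infty$ if there is no such stage. We denote the constant value by $\sigma^\infty$. A stage $t$ is a \emph{departure} if $a^t$ differs from the joint action that $\sigma^\infty$ prescribes at $s^t$.

\begin{theorem}\label{thm:main}
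Suppose that the game satisfies Assumption \ref{ass} and is vertex stable with margin $g$. Let all players use Algorithm \ref{alg}, and put
\[
\omega=q+13,\qquad\theta=\frac{13}{\omega},\qquad H_0=\Big\lceil\frac{C(d\kappa)^6}{g}\log\frac2g\Big\rceil ,
\]
where $C$ is a sufficiently large absolute constant. The following hold for every initial state and all initial policies.
\begin{enumerate}
\item For all $t\ge(4H_0)^\omega$,
\[
\Prob(T>t)\le\exp\big(-\tfrac14\,t^{1/(2\omega)}\big).
\]
In particular $T<\infty$ almost surely, and $\E T\le C_qH_0^\omega$, where $C_q$ depends only on $q$.
\item The played profiles converge almost surely to the Nash equilibrium $\sigma^\infty$. For all $t\ge T$,
\[
\|\hat\pi^t-\sigma^\infty\|_\infty\le2^q\,t^{-1+\theta},\qquad\Gap(\hat\pi^t)\le2^{q+2}n\kappa\,t^{-1+\theta}.
\]
\item The expected number of departures among the first $t$ stages is at most $\E T+2^qn\,t^\theta/\theta$.
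\end{enumerate}
\end{theorem}

\begin{corollary}
The conclusions of Theorem \ref{thm:main} hold, with $g$ given by \eqref{eq:margin}, in every unichain game that has a globally variationally stable equilibrium. In particular, they hold under the hypotheses of \cite[Theorem 5.1]{ZM}, with $\kappa\le1+\tau$.
\end{corollary}

\begin{remark}\label{rem:pure}
A globally variationally stable $\pi^*$ is itself a mixture of deterministic equilibria. To see this, let $\mu(\sigma)=\prod_k\pi^*_{k,\sigma_k}$. If $\sigma$ and $\sigma'$ differ only at $k$, then $\mu(\sigma)\pi^*_{k,\sigma'_k}=\mu(\sigma')\pi^*_{k,\sigma_k}$. Pairing such terms and using \eqref{eq:skew} gives
\[
\sum_{\sigma\in\Sigma}\mu(\sigma)D(\sigma)^2\langle\pi^*,u(\sigma)\rangle=0 .
\]
Every summand is nonnegative, so every $\sigma$ with $\mu(\sigma)>0$ is an equilibrium.
\end{remark}

We prove Theorem \ref{thm:main} in three steps. The first and main step is the following bound for exact gradients.

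\begin{theorem}[Absorption]\label{thm:absorb}
Suppose that the game is vertex stable with margin $g$. Let $\beta=8d\kappa^3$ and $0<\eta\le g/(40\beta^2)$. Then, for every $\bar\sigma^0$ and every $M$, the reference process satisfies
\[
\Prob(\bar\sigma^M\notin\Sigma^*)\le(128\beta/g)^d\,e^{-\eta gM/8}.
\]
\end{theorem}

The process may follow cycles of profitable switches, so we study its law instead of its paths. We construct an integrable function on $\Sigma\times\R^d$ that the forward transition operator shrinks pointwise outside $\Sigma^*$. This is a Lyapunov density in the spirit of Rantzer \cite{Rantzer}. The cancellation between drift and jumps in its construction is analogous to the one behind the zig-zag sampler \cite{BFR}. Volume arguments were used for learning in games in \cite{Flokas}, to show that mixed equilibria cannot attract.

The second step couples one epoch of Algorithm \ref{alg} with the reference process. The third combines the epochs, using the fact that an accurate period never moves the players away from an equilibrium.

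It remains to choose $q$. A larger $q$ makes departures rarer but raises the degree of the bound on $\E T$, with $\omega\theta=13$. No algorithm avoids such a trade-off. In the next theorem, a \emph{learning rule} is any procedure that selects a base policy $\sigma^t\in\Sigma$ and an action at each stage, from its observations and private randomness.

\begin{theorem}\label{thm:lower}
There are one-player games $\mathcal G_0$ and $\mathcal G_{b,\gamma}$, for $b\in\{1,2\}$ and $0<\gamma\le\frac14$, with the following properties. They have two states, two actions and $\kappa\le4/3$, they satisfy the hypotheses of \cite[Theorem 5.1]{ZM}, and $\mathcal G_{b,\gamma}$ has margin $\gamma/2$. Let $\omega,\theta>0$, and suppose that a learning rule satisfies:
\begin{enumerate}
\item in $\mathcal G_0$, $T<\infty$ almost surely and the expected number of departures up to stage $t$ is $O(t^\theta)$;
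\item in $\mathcal G_{1,\gamma}$ and $\mathcal G_{2,\gamma}$, $\E T=O(\gamma^{-\omega})$ as $\gamma\to0$.
\end{enumerate}
Then $\omega\theta\ge2$.
\end{theorem}

Taking $\theta=1$ shows that a polynomial dependence on $1/g$ cannot be avoided. The theorem also shows that no rule combines a polynomial settling time with $t^{o(1)}$ departures.

\section{Discussion}

One variationally stable equilibrium suffices for payoff-based players to identify an exact equilibrium of a unichain game, in expected time polynomial in $d$, $\kappa$ and $1/g$. This gives a non-asymptotic guarantee on a class that strictly contains the games of \cite{ZM}. The guarantee is for Algorithm \ref{alg}; we claim no rate for the algorithm of \cite{ZM}.

Some limits remain. The polynomial has high degree, and the best value of $\omega\theta$ is only located between $2$ and $13$. The margin $g$ is a condition number and can be very small. The players share a clock, as they do in \cite{ZM}. Finally, games with no deterministic equilibrium, such as matching pennies, are not vertex stable. By Remark \ref{rem:pure}, they have no globally variationally stable equilibrium either.

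\appendix

\section{Proofs for Section \ref{sec:prop}}

\begin{proof}[Proof of Lemma \ref{lem:pg}]
The Poisson equation says that $\sum_b\pi_i(b|s)Q_i^\pi(s,b)=V_i(\pi)+h_i^\pi(s)$. For $\tilde\pi=(\pi_i',\pi_{-i})$, stationarity of $p_{\tilde\pi}$ therefore gives
\begin{equation}\label{eq:diff}
\begin{aligned}
V_i(\tilde\pi)-V_i(\pi)&=p_{\tilde\pi}\big(R_i^{\tilde\pi}+P_{\tilde\pi}h_i^\pi-h_i^\pi-V_i(\pi)\one\big)\\
&=\sum_sp_{\tilde\pi}(s)\sum_b\pi_i'(b|s)\adv_i^\pi(s,b).
\end{aligned}
\end{equation}
Replace $\pi_i'$ by $\pi_i+\xi(\pi_i'-\pi_i)$, divide by $\xi$ and let $\xi\downarrow0$. The advantages have mean zero under $\pi_i$, and $p_\pi$ is continuous by Lemma \ref{lem:pert}. Hence
\[
\langle\nabla_iV_i(\pi),\pi_i'-\pi_i\rangle=\sum_{s,b}\pi_i'(b|s)u_{(i,s),b}(\pi).
\]
Summing over $i$ proves the identity.

The bounds follow from $r_i\in[0,1]$ and $\spn(h_i^\pi)\le\kappa$. The equality $u_{k,\sigma_k}(\sigma)=0$ holds by definition. Thus $u_{k,b}(\sigma)$ is the derivative of the payoff of the owner of $k$ when she moves toward $b$ at $k$ alone. It is nonpositive at an equilibrium.
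\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pert}]
Drop the index $i$, and mark the quantities of $\pi'$ with a prime. Let $e=R'-R+(P'-P)h$, so that $\|e\|_\infty\le\zeta+\kappa\zeta\le2\kappa\zeta$. Subtracting the two Poisson equations gives
\[
(I-P')(h'-h)=e-(V'-V)\one .
\]
Multiplying by $p'$ yields $V'-V=p'e$. By \eqref{eq:kappa}, $\spn(h'-h)\le\kappa\spn(e)\le4\kappa^2\zeta$. The same computation with $R=R'$ equal to the indicator of $s$ gives $|p'(s)-p(s)|\le\kappa\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:skew}]
Put $W_\sigma=I-P_\sigma+\one\nu$, and note that $p_\sigma W_\sigma=\nu$. If $W_\sigma h=0$, then $\nu h=0$ and so $P_\sigma h=h$. By \eqref{eq:kappa}, $h$ is constant, and hence zero. Thus $D(\sigma)\ne0$ and $p_\sigma=\nu W_\sigma^{-1}$.

By Cramer's rule, $D(\sigma)p_\sigma(s)$ is the determinant of $W_\sigma$ with row $s$ replaced by $\nu$. It does not depend on row $s$ of $P_\sigma$. So if $\sigma$ and $\sigma'$ differ only at $k=(i,s)$, then $D(\sigma)p_\sigma(s)=D(\sigma')p_{\sigma'}(s)$. By \eqref{eq:diff}, $V_i(\sigma')-V_i(\sigma)=p_{\sigma'}(s)\adv_i^\sigma(s,\sigma_k')$. Together these give
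\[
D(\sigma)D(\sigma')\big(V_i(\sigma')-V_i(\sigma)\big)=D(\sigma)^2u_{k,\sigma_k'}(\sigma).
\]
The left side changes sign when $\sigma$ and $\sigma'$ are exchanged. This proves \eqref{eq:skew}.

Now suppose that $\sigma$ and $\sigma'$ differ only in the state $s$. Then $W_{\sigma'}=W_\sigma-e_sz$, where $e_s$ is a unit column vector and $z$ is a difference of two probability row vectors. The matrix determinant lemma gives $D(\sigma')/D(\sigma)=1-zh$ with $h=W_\sigma^{-1}e_s$. Since $h-P_\sigma h=e_s-(\nu h)\one$, we have $|zh|\le\spn(h)\le\kappa$. The ratio is thus at most $2\kappa$ in absolute value. Changing one state at a time gives the general bound.
\end{proof}

\section{Proofs for Section \ref{sec:frame}}

We use Freedman's inequality \cite{Freedman} in the following form. If martingale differences are bounded by $c$ in absolute value, and their conditional variances sum to at most $w$, then their sum exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2w+2cx/3))$.

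\begin{proof}[Proof of Lemma \ref{lem:est}]
Condition on the history before the period, and fix $k=(i,s)$. Write $P,p,h,V,Q$ for the quantities of player $i$ under $\hat\pi$, and let $\tilde P=(I+P)/2$. Let $\mathcal F_j$ be the history up to and including $s^j$. We take $C_1$ large enough for the numerical inequalities below.

Let $P_{s,b}$ be the law of the next state when player $i$ chooses $b$ at $s$ and the others follow $\hat\pi$. We have $R_i^{\hat\pi}=V\one+(I-P)h$, and
\[
\sum_{l=1}^Hc_l(P^{l-1}-P^l)=I-\E P^X=I-\tilde P^H .
\]
So the conditional mean of $U_i^j$, given $\mathcal F_j$, $s^j=s$ and $a_i^j=b$, is
\begin{equation}\label{eq:Qt}
\tilde Q(s,b)=Q(s,b)-P_{s,b}\tilde P^Hh+VH/2 .
\end{equation}
Let $\hat p(s)$ be the frequency of $s$ in the first $L$ stages, and set
\[
Z_j(b)=\one\{s^j=s\}\Big(\frac{\one\{a_i^j=b\}U_i^j}{\hat\pi_i(b|s)}-\tilde Q(s,b)\Big).
\]
Then
\[
\hat u_{k,b}=\hat p(s)\big[\tilde Q(s,b)-\tilde Q(s,\sigma_k)\big]+\frac1L\sum_{j=1}^L\big(Z_j(b)-Z_j(\sigma_k)\big).
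\]
We pass from this expression to $u_{k,b}(\sigma)$ in four steps, each with error at most $\varepsilon/4$.

\emph{Removing the noise.} We have $0\le U_i^j\le1+H/2\le H$ and $\hat\pi_i(b|s)\ge\delta/d$. Hence
\[
\E[Z_j(b)|\mathcal F_j]=0,\qquad|Z_j(b)|\le dH/\delta,\qquad\E[Z_j(b)^2|\mathcal F_j]\le dH^2/\delta .
\]
Since $Z_j(b)$ is $\mathcal F_{j+H+1}$-measurable, the terms in each residue class of $j$ modulo $H+1$ are martingale differences. Each class has at most $L/H$ terms. Apply Freedman's inequality with $x=L\varepsilon/(16H)$, $c=dH/\delta$ and $w=LdH/\delta\ge cx$. The sum over a class exceeds $x$ in absolute value with probability at most
\[
2\exp\Big(-\frac{x^2}{3w}\Big)=2\exp\Big(-\frac{L\delta\varepsilon^2}{768\,dH^3}\Big)=2e^{-H/(768d)}.
\]
If this happens for no class and no action, the noise term is at most $2(H+1)x/L\le\varepsilon/4$.

\emph{Replacing $\tilde Q$ by $Q$.} Let $\rho_l=2^{-m}\binom ml$, with $\rho_l=0$ outside $0\le l\le m$. Then $\tilde P^m(I-P)=\sum_l(\rho_l-\rho_{l-1})P^l$, and $\sum_l|\rho_l-\rho_{l-1}|=2\max_l\rho_l\le2/\sqrt m$. Every $f$ is a constant plus $(I-P)h_f$ with $\spn(h_f)\le\kappa\spn(f)$. Therefore $\spn(\tilde P^mf)\le2\kappa m^{-1/2}\spn(f)$. Taking $m=\lceil16\kappa^2\rceil$ and iterating, we obtain
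\[
\spn(\tilde P^Hh)\le\kappa\,2^{-\lfloor H/(17\kappa^2)\rfloor}\le H2^{-\sqrt H}\le\varepsilon/4 .
\]
By \eqref{eq:Qt}, this bounds the error of the replacement.

\emph{Replacing $\hat p$ by $p$.} Let $h_s$ solve the Poisson equation for the indicator of $s$. Then
\[
L\big(\hat p(s)-p(s)\big)=h_s(s^1)-h_s(s^{L+1})+\sum_{j=1}^L\big(h_s(s^{j+1})-(Ph_s)(s^j)\big).
\]
The boundary term is at most $\kappa\le L\varepsilon/(16\kappa)$ in absolute value, and the summands are martingale differences bounded by $\kappa$. By Azuma's inequality, $|\hat p(s)-p(s)|\le\varepsilon/(8\kappa)$ except with probability $2\exp(-L\varepsilon^2/(512\kappa^4))\le2e^{-H}$. Differences of $Q(s,\cdot)$ are at most $2\kappa$, so the error is at most $\varepsilon/4$.

\emph{Replacing $\hat\pi$ by $\sigma$.} Apply Lemma \ref{lem:pert} with $\zeta=n\delta$ to $p(s)[Q(s,b)-Q(s,\sigma_k)]$. Changing $p$ costs at most $2\kappa^2\zeta$, and changing $h$ costs at most $4\kappa^2\zeta$. Changing the law of $a_{-i}$ in the two $Q$-values costs at most $4\kappa\zeta$. The total is at most $10d\kappa^2H^{-4}\le\varepsilon/4$.

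By a union bound over all coordinates, the period is inaccurate with probability at most $2d(H+1)e^{-H/(768d)}+2de^{-H}$. Since $d\le(H/C_1)^{1/4}$, this is at most $H^{-2}e^{-\sqrt H}$.
\end{proof}

\section{Proofs for Section \ref{sec:conv}}

\begin{proof}[Proof of Theorem \ref{thm:absorb}]
Let $\alpha=g/(8d\kappa)$, and replace the vector $\lambda$ of the definition by $\lambda/2+\alpha\one$. Since $\|u\|_1\le2d\kappa$, the new vector satisfies
\begin{equation}\label{eq:lam}
\lambda\in[\alpha,\tfrac58]^d,\qquad\langle\lambda,u(\sigma)\rangle\ge g/4\quad\text{for all }\sigma\notin\Sigma^*.
\end{equation}
Put $z=\eta\beta$, so that $z\le1/2$.

\emph{The density.} For $y\in\R^d$ write $x_{k,b}=\varphi(y_{k,b})$, and define
\[
\psi(y)=\prod_{k,b}\frac{e^{\lambda_{k,b}y_{k,b}}}{1+e^{y_{k,b}}},\qquad
\rho(\sigma,y)=D(\sigma)^2\,\psi(y)\prod_kx_{k,\sigma_k}.
\]
The function $\log\psi$ is concave, with gradient $\lambda-x$. A shift of $y$ along $u(\sigma)$ leaves each $x_{k,\sigma_k}$ unchanged, because $u_{k,\sigma_k}(\sigma)=0$. Hence, for every $\sigma\in\Sigma$,
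\begin{equation}\label{eq:shift}
\rho(\sigma,y-\eta u(\sigma))\le e^{\eta\langle x-\lambda,u(\sigma)\rangle}\rho(\sigma,y)\le e^z\rho(\sigma,y).
\end{equation}

\emph{One step.} Let $K_y(\sigma',\sigma)$ be the probability that \eqref{eq:switch} takes $\sigma'$ to $\sigma$ when the updated score is $y$. We claim that, for all $\sigma\notin\Sigma^*$ and all $y$,
\begin{equation}\label{eq:key}
\sum_{\sigma'\in\Sigma}\frac{\rho(\sigma',y-\eta u(\sigma'))}{\rho(\sigma,y)}\,K_y(\sigma',\sigma)\le1-\frac{\eta g}8 .
\end{equation}
Write $u=u(\sigma)$ and $\chi=\eta\langle x,u^-\rangle$. Note that $\chi\ge0$ and $\chi+\eta g/4\le z$. We group the terms by the number $j$ of sites at which $\sigma'$ differs from $\sigma$.

If $j=0$, then
\[
K_y(\sigma,\sigma)=\prod_k\Big(1-\eta\sum_bx_{k,b}u_{k,b}^+\Big)\le e^{-\eta\langle x,u^+\rangle}.
\]
By \eqref{eq:shift} and \eqref{eq:lam}, this term is at most
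\[
e^{\eta\langle x-\lambda,u\rangle-\eta\langle x,u^+\rangle}=e^{-\eta\langle\lambda,u\rangle-\chi}\le e^{-\eta g/4-\chi}\le1-\frac{\eta g}4-\chi+\frac{z^2}2 .
\]

If $j=1$, let $\sigma'_k=b\ne\sigma_k$. By \eqref{eq:shift} and the skew-symmetry \eqref{eq:skew}, the term is at most
\[
e^z\,\frac{D(\sigma')^2\,x_{k,b}}{D(\sigma)^2\,x_{k,\sigma_k}}\cdot\eta\,x_{k,\sigma_k}\,u_{k,\sigma_k}(\sigma')^+=e^z\,\eta\,x_{k,b}\,u_{k,b}^- .
\]
These terms sum to at most $e^z\chi\le\chi+2z^2$.

If $j\ge2$, let $\mathcal J$ be the set of differing sites. By Lemma \ref{lem:pg} and Theorem \ref{thm:skew},
\[
K_y(\sigma',\sigma)\le\prod_{k\in\mathcal J}2\kappa\eta\,x_{k,\sigma_k},\qquad
\frac{\rho(\sigma',y)}{\rho(\sigma,y)}\le(2\kappa)^{2j}\prod_{k\in\mathcal J}\frac1{x_{k,\sigma_k}} .
\]
So the term is at most $e^z(8\kappa^3\eta)^j$. There are at most $d^j/j!$ such profiles $\sigma'$. All terms with $j\ge2$ therefore sum to at most $e^z\sum_{j\ge2}z^j/j!\le2z^2$.

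When the three bounds are added, $\chi$ cancels. The total is at most $1-\eta g/4+5\eta^2\beta^2\le1-\eta g/8$, which proves \eqref{eq:key}.

\emph{Iteration.} Let $F_m$ be the density of $(\bar\sigma^m,\bar Y^m)$ with respect to counting measure times Lebesgue measure. For a fixed profile, the score update is a translation. Profiles in $\Sigma^*$ are never left. Hence, for $\sigma\notin\Sigma^*$,
\[
F_{m+1}(\sigma,y)=\sum_{\sigma'\notin\Sigma^*}F_m(\sigma',y-\eta u(\sigma'))\,K_y(\sigma',\sigma).
\]
On $[0,1]^d$ we have $\psi\ge4^{-d}$ and $x_{k,b}\ge\frac12$, so $F_0\le8^d\rho/D(\bar\sigma^0)^2$. By \eqref{eq:key} and induction,
\begin{equation}\label{eq:FM}
F_M(\sigma,y)\le8^de^{-\eta gM/8}\,\frac{\rho(\sigma,y)}{D(\bar\sigma^0)^2}\qquad\text{for }\sigma\notin\Sigma^*.
\end{equation}
Each factor of $\psi$ has integral at most $1/\lambda_{k,b}+1/(1-\lambda_{k,b})\le2/\alpha$. Also $|\Sigma|\le2^d$, and $D(\sigma)^2/D(\bar\sigma^0)^2\le(2\kappa)^{2d}$. Summing and integrating \eqref{eq:FM} gives
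\[
\Prob(\bar\sigma^M\notin\Sigma^*)\le\Big(8\cdot2\cdot4\kappa^2\cdot\frac2\alpha\Big)^de^{-\eta gM/8}=\Big(\frac{128\beta}g\Big)^de^{-\eta gM/8}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:epoch}
Under the hypotheses of Theorem \ref{thm:main}, let $H\ge H_0$. Conditionally on any history before epoch $H$, all its periods are accurate with probability at least $1-e^{-\sqrt H}$, and it ends with a base profile in $\Sigma^*$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
For $C$ large enough, $H\ge H_0$ implies
\[
H\ge\max\Big\{C_1(d\kappa)^4,\ \frac{40\beta^2}g,\ 16d\kappa\Big\},\qquad\Big(\frac{128\beta}g\Big)^de^{-gH/8}\le\frac18,\qquad e^{-\sqrt H}\le\frac18 .
\]
The first assertion follows from Lemma \ref{lem:est} and a union bound over the $H^2$ periods.

For the second, run the reference process with $\eta=1/H$ for $M=H^2$ steps, from the same base profile and the same initial scores as the epoch. In each period, once $\hat u$ has been computed, draw the two new profiles from a maximal coupling of their conditional laws. The law prescribed for the reference process depends only on its own current state, so both processes have the correct marginals.

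Consider a period such that the profiles have agreed so far, and all periods up to and including this one are accurate. The updated scores satisfy $\|Y-\bar Y\|_\infty\le M\eta\varepsilon=H^{-2}$. Moreover,
\[
0\le u_{k,b}^+-(\hat u_{k,b}-\varepsilon)^+\le2\varepsilon .
\]
In particular, the switching probabilities of the algorithm sum to at most $1$. Since $\varphi$ is $\frac14$-Lipschitz, corresponding switching probabilities of the two processes differ by at most
\[
H^{-1}\big(2\varepsilon+\kappa H^{-2}/2\big)\le2\kappa H^{-3}.
\]
The profiles therefore separate in this period with conditional probability at most $2d\kappa H^{-3}$.

Summing over the periods, the final profiles differ with probability at most $e^{-\sqrt H}+2d\kappa/H\le1/4$. By Theorem \ref{thm:absorb}, the reference process ends outside $\Sigma^*$ with probability at most $1/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
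Epoch $H$ lasts $H^2(L+H)\le2H^{\omega-1}$ stages. Hence epoch $m$ begins no later than stage $m^\omega$.

Let $m\ge H_0$. By Lemma \ref{lem:epoch}, outside an event of probability at most
\[
2^{-m}+\sum_{H\ge m}e^{-\sqrt H}\le e^{-\sqrt m/2},
\]
one of the epochs $m,\dots,2m-1$ ends in $\Sigma^*$, and every period from epoch $m$ onward is accurate. In an accurate period with $\sigma\in\Sigma^*$ we have $\hat u_{k,b}-\varepsilon\le u_{k,b}(\sigma)\le0$ for all $k,b$, so no site switches. Thus $\Prob(T>(2m)^\omega)\le e^{-\sqrt m/2}$. For $t\ge(4H_0)^\omega$, take $m=\lfloor t^{1/\omega}/2\rfloor\ge t^{1/\omega}/4$. This gives the tail bound in part 1, and integrating it gives the bound on $\E T$.

If stage $t$ lies in epoch $H$, then $t\le(2H)^\omega$. The exploration rate at that stage therefore satisfies
\[
\delta=H^{-q}\le2^qt^{-q/\omega}=2^qt^{-1+\theta}.
\]
For $t\ge T$ we have $\|\hat\pi^t-\sigma^\infty\|_\infty\le\delta$. Apply Lemma \ref{lem:pert} to the pair $\hat\pi^t,\sigma^\infty$, and to the pairs $(\pi_i',\hat\pi^t_{-i}),(\pi_i',\sigma^\infty_{-i})$. It gives $\Gap(\hat\pi^t)\le4\kappa n\delta$, which proves part 2.

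From stage $T$ onward, a departure requires some player to experiment. The expected number of experiments in the first $t$ stages is at most $n\sum_{j\le t}2^qj^{-1+\theta}\le2^qn\,t^\theta/\theta$. This proves part 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use a change of measure, as in bandit lower bounds \cite{LR}. Let $S=\{0,1\}$, let the actions be $1$ and $2$, and let $r(s,a)=s$. In $\mathcal G_0$ every transition is uniform. The game $\mathcal G_{b,\gamma}$ differs only in that action $b$ at state $0$ leads to state $1$ with probability $\frac12+\gamma$.

All transition probabilities are at least $\frac14$, and all chains contract by a factor of at most $\frac14$, so $\kappa\le4/3$. In $\mathcal G_0$ the payoff is constant. In $\mathcal G_{b,\gamma}$ it equals $(\frac12+\gamma x)/(1+\gamma x)$, where $x=\pi(b|0)$. Its derivative is positive, and equals $\gamma/2$ at $x=0$. So the equilibria of $\mathcal G_{b,\gamma}$ are the policies with $x=1$, each of them is globally variationally stable, and the margin is $\gamma/2$.

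Let $\Prob_0$ be the law of play in $\mathcal G_0$. Choose $b$ with $\Prob_0(\sigma^\infty(0)\ne b)\ge\frac12$. Let $N_t$ count the stages before $t$ at which $b$ is played in state $0$. On the event $\sigma^\infty(0)\ne b$, all these stages are departures. By Markov's inequality, there is a positive integer $B=O(t^\theta)$ such that more than $B$ departures occur up to stage $t$ with probability at most $\frac18$. For large $t$ we also have $\Prob_0(\sigma^t\ne\sigma^\infty)\le\frac18$. Hence the event
\[
E=\{\sigma^t(0)\ne b,\ N_t\le B\}
\]
satisfies $\Prob_0(E)\ge\frac14$.

Put $\gamma=1/(4\sqrt B)$, and let $\Prob_\gamma$ be the law of play in $\mathcal G_{b,\gamma}$. Let $Z_t$ be the likelihood ratio $d\Prob_0/d\Prob_\gamma$ of the history up to the choice of $\sigma^t$. Each transition counted by $N_t$ contributes a factor whose conditional second moment under $\Prob_\gamma$ is $(1-4\gamma^2)^{-1}$. All other factors equal $1$. So $Z_t^2(1-4\gamma^2)^{N_t}$ has mean $1$ under $\Prob_\gamma$. By the Cauchy--Schwarz inequality,
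\[
\tfrac1{16}\le\Prob_0(E)^2\le\Prob_\gamma(E)\,\E_\gamma[Z_t^2\one_E]\le\Prob_\gamma(E)(1-4\gamma^2)^{-B}\le\tfrac43\Prob_\gamma(E).
\]
In $\mathcal G_{b,\gamma}$ the event $E$ implies $T>t$. Therefore $3t/64\le\E_\gamma T=O(\gamma^{-\omega})=O(t^{\omega\theta/2})$, where we may take $B\ge t^\theta$ so that $\gamma\to0$. Letting $t\to\infty$ gives $\omega\theta\ge2$.
\end{proof}

\end{document}
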